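# The Price of Harmless Oracle-Concordance Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fidelity-Concordance Steering (FiCS) reweights $K$ reward guides by the feasibility rate, or concordance, of their top-$\alpha$ candidates. With exact concordances, the weighted concordance is never below that of the uniform ensemble. We determine how much of this guarantee survives estimation. Consider fixed guides with atomless scores, $\alpha\le 1/3$, and $N$ independent candidates from an unknown distribution, of which the first $b\ge1/\alpha$ are labeled. Among all weighting rules whose expected weighted concordance never falls more than $h$ below that of the uniform ensemble, the minimax regret to the best guide is, up to universal constants,

$$
\min\left\{1,\ \sqrt{\frac{1}{\alpha b}\left(\log K+\frac{\log_+\big(1/(h\sqrt{\alpha b})\big)}{\log(eN/b)}\right)}\right\}.
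$$

An exactly harmless rule therefore has constant worst-case regret at every budget. If the top-$\alpha$ cutoffs are known, harmlessness costs only a constant factor. Yet unlabeled candidates, which estimate those cutoffs, reduce its cost only logarithmically. We prove corresponding bounds for adaptively chosen labels under a hard budget. The lower bound uses an oracle for which the curve of ties between two guides contains a distorted product of Cantor sets.

---

FiCS (Anonymous, 2026) spends a small oracle budget on deciding which members of a reward ensemble to trust. It estimates each guide's concordance $A_k^*$ by an empirical rate $A_k$ and assigns weights $\mathrm{softmax}(\gamma A)$. At the population level this step is safe. The derivative of $\langle \mathrm{softmax}(\gamma A^*),A^*\rangle$ in $\gamma$ is a variance, so reweighting can only increase the weighted concordance.

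The finite-sample guarantee is weaker. Theorem 3.1 of that paper orders two guides correctly when their gap exceeds the estimation error. It leaves open whether calibration systematically favors the worse guide when the gap is smaller. This regime matters, because the guides are refits of one model and the oracle budget is small.

For ordinary Bernoulli means there is no such danger: the better of two coins wins a comparison at least half the time, however small the gap. One might therefore expect a different estimator, weighting, or query design to make calibration harmless at no statistical cost. We show that none does, and we find the cost.

This paper makes three contributions.

1. We prove a lower bound on the regret of every weighting rule with small worst-case harm. It allows randomization, unlabeled data, and adaptive queries under a hard budget.
2. We construct a guard that limits the harm of any base rule. Its additional regret matches the lower bound up to a constant.
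3. Applying the guard to the FiCS weights gives the minimax rate for passively labeled samples, jointly in $K,\alpha,b,N$ and $h$.

# 1. Background

**Setup and Notation.** Fix $K\ge2$ and $\alpha\in(0,1/3]$. An *instance* consists of known guides $f_1,\dots,f_K$ and an unknown law $P$ of a pair $(Z,Y)$. Here $Z$ is a candidate and $Y\in\{0,1\}$ indicates that the oracle finds it feasible. Each $f_k(Z)$ is atomless. Choose cutoffs $\tau_k$ with $P(f_k(Z)\ge\tau_k)=\alpha$, and set

$$A_k^*=P(Y=1\mid f_k(Z)\ge\tau_k).$$

The pool consists of $N\ge b$ independent pairs. A *rule* sees all the candidates and some of the labels, may randomize, and returns a probability vector $\varphi\in\Delta_K$. We consider two types.

- A *passive* rule sees the first $b$ labels. With $N=b$ and candidate law $P_{\rm conc}$, this is the setting of the FiCS concentration theorem.
- An *adaptive* rule chooses at most $b$ labels sequentially. This includes labeling the candidates with the highest ensemble mean, with concordance measured under the pool law.

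Let $u=(1/K,\dots,1/K)$. Taking suprema over instances, define

$$
\mathrm{Reg}=\sup\Big(\max_kA_k^*-\mathbb E\langle\varphi,A^*\rangle\Big),\qquad
\mathrm{Harm}=\sup\ \mathbb E\langle u-\varphi,A^*\rangle .
$$

The value $\langle\varphi,A^*\rangle$ is the feasibility rate obtained by drawing a guide from $\varphi$ and then a candidate from its top tail. It is the population form of the reward term in the variational objective of FiCS (its Proposition D.1).

The effective sample sizes are

$$
\nu=\alpha N,\qquad n=\begin{cases}\alpha b&\text{for passive rules},\\ \min\{b,\alpha N\}&\text{for adaptive rules.}\end{cases}
$$

We assume $n\ge1$ throughout. For $h\ge0$, put

$$
\Lambda=\log\frac{e\nu}{n},\qquad t(h)=\log_+\frac1{h\sqrt n},\qquad
r(h)=\min\left\{1,\sqrt{\frac{\log K+t(h)/\Lambda}{n}}\right\},
$$

where $\log_+=\max\{\log,0\}$ and $t(0)=\infty$. The letters $c,C$, with or without subscripts, denote positive universal constants.

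## 1.1. Related Work

The closest objective is regret to the best expert subject to small regret to the average, studied by Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Their trade-offs concern online prediction of arbitrary sequences. They do not yield our lower bound, since our data are independent and the trade-off vanishes when the cutoffs are known. Rules that improve expected payoff in every stochastic environment were studied by Börgers et al. (2004). Checking a proposal against a baseline on held-out data is standard in safe policy improvement (Thomas et al., 2015). Our guard uses that structure but replaces the significance test.

Using analyticity of power functions to rule out unbiased tests goes back at least to Lehmann (1952). Related results concern nondifferentiable functionals (Hirano and Porter, 2012), multinomial hypotheses (McCormack, 2025), and degenerate functionals (Bei and Navjeevan, 2026). Sun (2021) proves an impossibility theorem for policy learning with an estimated budget constraint. Our case $h=0$ belongs to this tradition. The new content is the matching finite-sample rate at every tolerance, including the effect of unlabeled data.

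The geometric idea behind our example is due to Diederich and Fornæss (1982), who showed that a smooth graph can be non-pluripolar; see also Coman et al. (2005). We use an explicit concave graph and prove the estimate we need directly. The guard realizes a polynomial through its Bernstein coefficients, as in Bernoulli factories (Nacu and Peres, 2005).

# 2. Guarded Calibration

The guard takes weights $w$ from a base rule and returns $u+\sigma(w-u)$ for a random step $\sigma$. Cutoff errors can reverse the apparent sign of a small improvement. We therefore make the *mean* step vanish to high order at a tie.

**Lemma 2.1** (Flat step)**.** *Let $m\ge2$ be even. There is a function $\sigma:\{\pm1\}^{8192m+1}\to[-e^{-m},1]$ whose expectation $\Pi(x)$, on independent signs of mean $x\in[-1,1]$, satisfies*

$$
x\Pi(x)\ge0,\qquad |\Pi(x)|\le16\cdot2^m|x|^{m+1},\qquad 1-\Pi(x)\le8(1-x).
$$

Negative steps are needed here, because a nonnegative function with mean zero on fair signs vanishes identically. When $m\ge\log K$, they are small enough to keep $u+\sigma(w-u)$ in the simplex.

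**Algorithm 1: Guarded calibration**

*Input:* a base rule with budget $\lfloor b/3\rfloor$ and pool size $\lfloor N/3\rfloor$, and a tolerance $h$.

If $h=0$, return $u$. Otherwise let $m$ be the least even integer with $m\ge\max\{2,\log K,2t(h)/\Lambda\}$, and let $C_1$ be a large constant. If $n<2C_1m$, return $u$. Set

$$\ell=\left\lfloor \frac{n}{C_1m\alpha}\right\rfloor,\qquad \mu=\alpha\ell.$$

Run the first three stages on disjoint parts of the pool.

1. **Propose.** Run the base rule to obtain $w$.
2. **Estimate cutoffs.** Using $Q\ge N/3$ candidates, let $\hat\tau_k$ be the $\lceil\alpha Q\rceil$-th largest score of guide $k$. Put $\hat T_k=\{f_k\ge\hat\tau_k\}$.
3. **Compare.** Form $8192m+1$ blocks of $\ell$ candidates. For each candidate $Z$, independently draw $k\sim w$ and $k'\sim u$, and set $d=\mathbf 1\{Z\in\hat T_k\}-\mathbf 1\{Z\in\hat T_{k'}\}$. In each block, read the labels of the first $\lceil8\mu\rceil$ candidates with $d\ne0$, or all of them if there are fewer. Let $S$ be their sum of $dY$. Draw a sign with mean $\chi(S/\sqrt\mu)$, where $\chi$ clips to $[-1,1]$.
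4. **Step.** Apply $\sigma$ to the block signs and return $u+\sigma(w-u)$.

# 3. Theoretical Analysis

We begin with the limit that applies to every rule. All proofs appear in Appendix A.

**Theorem 3.1** (Lower bound)**.** *In the setting of Section 1, every passive or adaptive rule with $\mathrm{Harm}\le h$ has $\mathrm{Reg}\ge c\,r(h)$.*

The term involving $h$ is forced by just two distinct guides on $[0,1]$, with feasibility varying continuously and monotonically across the uncertain cutoff. A nearly harmless rule must be nearly indifferent wherever the guides tie. Its expected preference is a polynomial in two parameters, one moving the cutoff and one moving the labels. Our construction makes indifference spread from the curve of ties to instances in which one guide is clearly better. The logarithm $\Lambda$ measures the ratio between the scales at which the data resolve the two parameters.

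The guard pays no more than this price.

**Theorem 3.2** (Guard)**.** *Given a passive or adaptive base rule, Algorithm 1 is a rule of the same type with budget $b$, pool size $N$, and $\mathrm{Harm}\le h$. On every instance, its expected regret exceeds that of the base rule by at most $C\,r(h)$.*

*If the true cutoffs are supplied, a variant has zero harm and additional regret at most $C\min\{1,\sqrt{\log K/n}\}$.*

For passive data, the FiCS weights are an optimal base rule up to constants.

**Corollary 3.3** (Minimax rate)**.** *Over passive rules,*

$$\inf\{\mathrm{Reg}:\mathrm{Harm}\le h\}\asymp r(h).$$

*With known cutoffs, the infimum has order $\min\{1,\sqrt{\log K/n}\}$ for every $h\ge0$.*

The table lists some passive cases, up to constants and truncation at one.

| Cutoff information | Tolerance | Minimax regret |
|---|---|---|
| Any pool | $h\ge n^{-1/2}$ | $\sqrt{\log K/n}$ |
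| $N=b$ | $h=1/n$ | $\sqrt{(\log K+\log n)/n}$ |
| $N\ge nb$ | $h=1/n$ | $\sqrt{\log K/n}$ |
| Any finite pool | $h=0$ | $1$ |
| Known cutoffs | $h=0$ | $\sqrt{\log K/n}$ |

The lower bound also constrains the original method.

**Corollary 3.4** (Harm of FiCS)**.** *Suppose $\alpha b\ge C\log K$ and $\gamma\ge\sqrt{\alpha b\log K}$. The FiCS weights computed from $b$ independent labeled candidates have*

$$\mathrm{Harm}\ge K^{-C}(\alpha b)^{-1/2}.$$

For fixed $K$ and these temperatures, the worst-case loss of FiCS to the uniform ensemble thus has the same order as its worst-case loss to the best guide.

# 4. Discussion

The need to estimate top-$\alpha$ cutoffs does not change the unconstrained minimax rate for passive data. It nevertheless accounts for the whole trade-off between harm and regret. A larger unlabeled pool helps, but it divides the harm-dependent part of the oracle budget by only $\log(eN/b)$.

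Our criterion is weighted concordance. We make no claim about the feasibility of candidates ranked by the final mean-minus-disagreement score. The lower bound uses a hard query budget, and we do not determine the rate for budgets that hold only in expectation. The guard's constants are large: it establishes the rate and is not a proposal for a few dozen labels.

# A. Theoretical Results and Proofs

## A.1. Cantor Sets and a Concave Graph

For an integer $B\ge8$, write $\mathcal C_B=\{\sum_{i\ge1}p_iB^{-i}:p_i\in\{0,1\}\}$. The first lemma is an explicit case of the classical two-constants principle.

**Lemma A.1** (Propagation of smallness)**.** *Let $f$ be a polynomial with $|f|\le M$ on the complex disc $|z|\le4$, where $M\ge1$. Suppose $|f|\le\varepsilon$ on $x_0+\delta\mathcal C_B\subset[0,1]$, where $\varepsilon,\delta\in(0,1]$. Then, on $[0,1]$,*

$$|f|\le3M\varepsilon^{\theta},\qquad \theta=\frac1{2\log(4eB^2/\delta)}.$$

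*Proof.* Interpolate $f$ at the $d=2^k$ nodes $x_0+\delta\sum_{i\le k}p_iB^{-i}$. For a given node, exactly $2^{k-i}$ others first differ from it at digit $i$, and each is at distance at least $\delta B^{-i}/2$. Since $\sum_i i2^{-i}\le2$, the product of its distances to the other nodes is at least $(\delta/(2B^2))^d$. Lagrange's formula therefore bounds the interpolant on $[0,1]$ by

$$d\varepsilon(2B^2/\delta)^d\le\varepsilon(4B^2/\delta)^d.$$

Hermite's contour formula on $|z|=4$ bounds the interpolation error on $[0,1]$ by $\frac43M3^{-d}$.

Let $T=\log(1/\varepsilon)/\log(4eB^2/\delta)$, so that $\varepsilon^\theta=e^{-T/2}$. If $T<1$, the claim follows from $|f|\le M$. Otherwise choose a power of two $d\in(T/2,T]$. The two bounds sum to at most $3Me^{-d}\le3Me^{-T/2}$. □

**Lemma A.2** (The graph)**.** *There are a constant $\kappa\in(0,1]$ and a concave $C^2$ function $G$ on $[0,1]$ with $G(0)=G'(0)=0$ and $-1/4\le G'\le0$, such that the following holds. For every $y\in\mathcal C_{512}$, there is a translate of $\mathcal C_8$ in $[0,1]$ on which*

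$$G(x)=\kappa y-x^2/16.$$

*Proof.* Fix a smooth $8$-periodic function $\omega$ equal to $0$ on $[0,3/2]$ and to $1$ on $[2,7/2]$. Set

$$\psi(x)=\sum_{i\ge1}512^{-i}\omega(8^ix).$$

The series and its first two derivatives converge uniformly, and $\psi(0)=\psi'(0)=0$. Choose $\kappa\in(0,1]$ with $\kappa|\psi''|\le1/8$, and let $G(x)=\kappa\psi(x)-x^2/16$. Then $-1/4\le G''\le0$, which gives the shape conditions.

Let $y=\sum_iq_i512^{-i}$ with $q_i\in\{0,1\}$. As the $p_i$ range over $\{0,1\}$, the points $x=\sum_i(p_i+2q_i)8^{-i}$ form a translate of $\mathcal C_8$ in $[0,3/7]$. Modulo $8$, the number $8^ix$ lies in $p_i+2q_i+[0,3/7]$. Hence $\omega(8^ix)=q_i$ and $\psi(x)=y$. □

## A.2. Proof of Theorem 3.1

**Step 1: the unconstrained term.** This is the usual Fano argument. Let $Z$ be uniform on $[0,1]^K$ and let $f_k(z)=z_k$. Under $P_0$, the label is an independent fair bit. Under $P_k$, its conditional mean is $\frac12+\epsilon\mathbf 1\{z_k\ge1-\alpha\}$, where

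$$\epsilon=\min\left\{\tfrac12,\ \tfrac15\sqrt{\log K/n}\right\}.$$

For either type of rule, the expected number of revealed labels in the $k$-th tail is at most $n$. By the chain rule, the transcript under $P_k$ has KL divergence at most $4n\epsilon^2$ from the transcript under $P_0$. Put $\pi=K^{-1}\sum_k\mathbb E_k\varphi_k$. Data processing and convexity bound the binary divergence by

$$\mathrm{kl}(\pi,1/K)\le\tfrac4{25}\log K<\tfrac16\log K\le\mathrm{kl}(3/4,1/K).$$

Thus $\pi<3/4$. Under $P_k$, guide $k$ leads all others by $(1-\alpha)\epsilon$, so

$$\mathrm{Reg}\ge\epsilon/6\ge c\min\{1,\sqrt{\log K/n}\}.\tag{1}$$

This holds even when the cutoffs are known.

Now put $t=\min\{t(h),n\Lambda\}$. It remains to prove $\mathrm{Reg}\ge c\sqrt{t/(n\Lambda)}$. By (1), we may assume $t\ge C_0\Lambda$, where the large constant $C_0$ will be chosen last. Then

$$C_0\le t\le n\Lambda\le\nu,\qquad h\le e^{-t}/\sqrt n.$$

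Set

$$\theta_1=\frac1{2\log(256e)},\qquad c_1=\frac{\theta_1}{320},\qquad \xi=\sqrt{\frac{c_1t}{\nu}}\le\frac14.$$

**Step 2: a two-parameter family.** Candidates lie in $[0,1]$. The first $\lceil K/2\rceil$ guides equal $-z$, and the remaining guides equal $z$. Define

$$\rho=-2\cdot\mathbf 1_{[0,\alpha/2)}+2\cdot\mathbf 1_{[3\alpha/2,\,2\alpha)}.$$

For $0\le s\le\xi$ and $|v|\le1/2$, let $P_{s,v}$ have candidate density $1+s\rho(z)$ and feasibility probability

$$
\begin{cases}
\frac12,&z<\alpha,\\
\frac12+G'\big(\min\{1,\frac{z-\alpha}{\alpha\xi}\}\big),&\alpha\le z<1-\alpha,\\
\frac12+v,&z\ge1-\alpha.
\end{cases}
$$

The first group has top tail $[0,\alpha(1+s)]$ and concordance $\frac12+\xi G(s/\xi)$. The second has top tail $[1-\alpha,1]$ and concordance $\frac12+v$.

Let $F(s,v)$ be the expected total weight on the second group, minus $\lfloor K/2\rfloor/K$. The harm constraint says that

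$$F(s,v)\,\big(v-\xi G(s/\xi)\big)\ge-h.\tag{2}$$

**Step 3: complex growth.** Relative to $P_{0,0}$, the transcript has likelihood ratio

$$
L=\prod_{j\le N}(1+s\rho(Z_j))\prod_{j\ \rm revealed}\big(1+2v(2Y_j-1)\mathbf 1\{Z_j\ge1-\alpha\}\big).
$$

So $F$ extends uniquely to a polynomial on $\mathbb C^2$, and $|F|^2\le\mathbb E_{0,0}|L|^2$. We claim that

$$|F(s,v)|\le\exp\big(2\nu|s|^2+2n|v|^2\big)\qquad(s,v\in\mathbb C).\tag{3}$$

For a passive rule, an unlabeled candidate contributes the factor $1+4\alpha|s|^2$ to the second moment. A labeled candidate contributes $1+4\alpha|s|^2+4\alpha|v|^2$, because $\rho$ vanishes on $[1-\alpha,1]$. This proves (3) with $n=\alpha b$.

An adaptive rule can be simulated from all $N$ labels, so (3) holds with $\alpha N$ in place of $n$. Also, condition on the pool and the rule's randomness. Given the past, the factor of each new label has conditional second moment at most $1+4|v|^2$. At most $b$ labels are revealed, so (3) holds with $b$ in place of $n$. This proves the claim.

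**Step 4: indifference at ties.** Fix $x\in[0,1]$, and put $s=\xi x$, $v_0=\xi G(x)$ and $\eta=e^{-t/2}/\sqrt n$. For large $C_0$, both $v_0\pm\eta$ are admissible parameters. By (2),

$$F(s,v_0+\eta)\ge-e^{-t/2},\qquad F(s,v_0-\eta)\le e^{-t/2}.$$

For $|v-v_0|\le\eta$, the disc of radius $n^{-1/2}$ about $v$ lies within distance $\xi+2n^{-1/2}$ of zero. Cauchy's estimate and (3) give $|\partial_vF(s,v)|\le\sqrt n\,e^{6c_1t+16}$. Since $6c_1<1/8$, for large $C_0$ we obtain

$$|F(\xi x,\xi G(x))|\le e^{-t/2}(1+e^{6c_1t+16})\le e^{-t/4}.\tag{4}$$

**Step 5: leaving the curve of ties.** For $y\in\mathcal C_{512}$, consider the polynomial

$$x\longmapsto F\big(\xi x,\ \xi(\kappa y-x^2/16)\big).$$

On $|x|\le4$, the two arguments have modulus at most $4\xi$ and $2\xi$. So (3) bounds the polynomial by $e^{40c_1t}=e^{\theta_1t/8}$. By (4) and Lemma A.2, its modulus is at most $e^{-t/4}$ on a translate of $\mathcal C_8$. Lemma A.1, evaluated at $x=0$, gives for large $C_0$

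$$|F(0,\kappa\xi y)|\le3e^{-\theta_1t/8}\le e^{-\theta_1t/16}\qquad(y\in\mathcal C_{512}).\tag{5}$$

**Step 6: reaching a large gap.** Let $v_*=\sqrt{c_2t/(n\Lambda)}$, with $c_2\le1/4$ to be chosen. Then $v_*\le1/2$. By (3), the polynomial $z\mapsto F(0,v_*z)$ is bounded by $e^{32c_2t/\Lambda}$ on $|z|\le4$. By (5), it is bounded by $e^{-\theta_1t/16}$ on $\delta\mathcal C_{512}$, where

$$\delta=\kappa\xi/v_*\ge\kappa\sqrt{c_1n/\nu}.$$

If $\delta>1$, divide it by a power of $512$ to bring it into $(1/512,1]$. This is allowed because $\mathcal C_{512}/512\subset\mathcal C_{512}$. In either case, the exponent in Lemma A.1 is at least $c_3/\Lambda$, where $c_3$ does not depend on $c_2$. Evaluating at $z=1$ gives

$$|F(0,v_*)|\le3\exp\left\{\left(32c_2-\frac{c_3\theta_1}{16}\right)\frac t\Lambda\right\}.$$

Choose $c_2$ to make the coefficient negative, and then $C_0$ to make the right side at most $1/4$.

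Under $P_{0,v_*}$, the first group therefore keeps expected weight at least $1/4$, although it is worse by $v_*$. Hence $\mathrm{Reg}\ge v_*/4$. Together with (1), this proves the theorem. □

## A.3. Proof of Lemma 2.1

We use Hoeffding's (1963) inequality: an average of $a$ signs deviates from its mean by at least $y$ in a given direction with probability at most $e^{-ay^2/2}$. This holds for independent signs and for sampling without replacement.

**The polynomial.** Put $a=1024m$ and $M=8a$. Let $\varepsilon_1,\dots,\varepsilon_M$ be independent signs of mean $x$. Let $E$ be the event that the last $a$ signs have average in $[1/2,3/4]$. Define

$$
W(x)=x^m\,\mathbb P_x(E),\qquad I=\int_0^1W,\qquad \Pi(x)=\frac1I\int_0^xW.
$$

On $[9/16,11/16]$ we have $\mathbb P_x(E)\ge1-2e^{-2m}\ge1/2$. Thus $I\ge2^{-m}/16$. Since $0\le W(x)\le|x|^m$, the first two required inequalities follow.

For $x\ge7/8$, we have $W(x)\le e^{-8m}\le I$, so $1-\Pi(x)\le1-x$. For $0\le x\le7/8$, we have $1-\Pi(x)\le1\le8(1-x)$. For $x<0$, we have $|\Pi(x)|\le e^{-128m}/I\le1$. This proves the third inequality.

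**Its realization.** Let $\beta_j$ be the conditional mean of $\varepsilon_1\cdots\varepsilon_m\mathbf 1_E$ given that exactly $j$ signs are positive. It does not depend on $x$, and $W(x)=\mathbb E\beta_J$ for $J\sim\mathrm{Bin}(M,\frac{1+x}2)$. On an input of $M+1$ signs of which $j$ are positive, define $\sigma$ to be

$$\sigma_j=\Pi(-1)+\frac2{(M+1)I}\sum_{i<j}\beta_i.$$

Its expectation equals $\Pi(-1)$ at $x=-1$. The derivative formula for Bernstein polynomials shows that this expectation has derivative $W/I$. It therefore equals $\Pi$. In particular, $\sigma_{M+1}=\Pi(1)=1$.

**Its range.** Let $j_0$ be the least $j$ with $2j-M>M/4$. For $j<j_0$, sampling without replacement gives $|\beta_j|\le e^{-32m}$. Consequently,

$$|\sigma_j|\le3e^{-32m}/I\le e^{-m}\qquad(j\le j_0).$$

For $j\ge j_0$, we show that $\beta_j\ge0$. Condition also on the last $a$ signs. The first $7a$ signs are then a uniformly random arrangement with some fixed sum $s\ge a$. Let $e_i$ be their $i$-th elementary symmetric polynomial, and put $H_i=i!\,e_i$. The conditional mean of $\varepsilon_1\cdots\varepsilon_m$ is $e_m/\binom{7a}m$. Expanding $e_1e_i$ gives the Krawtchouk recurrence

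$$H_0=1,\qquad H_1=s,\qquad H_{i+1}=sH_i-i(7a-i+1)H_{i-1}.$$

For $1\le i<m$, we have $i(7a-i+1)\le7am\le s^2/4$. Induction gives $H_{i+1}\ge(s/2)H_i>0$. Hence $\beta_j\ge0$.

The sequence $\sigma_j$ is thus nondecreasing from index $j_0$ to its final value $1$. All its values lie in $[-e^{-m},1]$. □

## A.4. Proof of Theorem 3.2

We first record a routine estimate. Let $U$ be the $j$-th smallest of $Q$ independent uniforms, where $|j-\alpha Q|\le1$. Since $\mathbb P(U\le x)=\mathbb P(\mathrm{Bin}(Q,x)\ge j)$, Chernoff bounds give

$$\mathbb P(|U/\alpha-1|>y)\le Ce^{-c\alpha Q\min\{y,y^2\}}.$$

Integrating,

$$\|U/\alpha-1\|_{L^p}\le C\sqrt{p/(\alpha Q)}\qquad(2\le p\le\alpha Q).\tag{6}$$

If Algorithm 1 returns $u$ immediately, then $r(h)\ge c$ and the claims hold. Otherwise,

$$1\le\frac n{2C_1m}\le\mu\le\frac n{C_1m}.$$

**Resources.** For large $C_1$, the blocks contain at most $n/(3\alpha)\le N/3$ candidates. This leaves at least $N/3$ for the cutoffs. The blocks read at most $9\mu(8192m+1)\le b/3$ labels. In the passive case they contain at most $b/3$ candidates, so they can be placed among the labeled ones, disjointly from the base rule's sample.

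**Cutoff error.** Treating the estimated cutoffs as fixed, define

$$
\tilde A_k=\frac{P(Y=1,\ Z\in\hat T_k)}{\alpha},\qquad
\zeta=\max_k\left|\frac{P(Z\in\hat T_k)}\alpha-1\right|.
$$

The true and estimated tails are nested, so $|\tilde A_k-A_k^*|\le\zeta$. Each $P(Z\in\hat T_k)$ is a uniform order statistic. By (6) and $K^{1/(m+2)}\le e$,

$$\|\zeta\|_{L^{m+2}}\le C\sqrt{m/\nu}.\tag{7}$$

Put $D=\langle w-u,A^*\rangle$ and $\tilde D=\langle w-u,\tilde A\rangle$. Then $|D-\tilde D|\le2\zeta$.

**Block signs.** Condition on $w$ and the estimated cutoffs. The block signs are independent with a common mean $x$, and $\mathbb E[dY]=\alpha\tilde D$. We claim that

$$x\tilde D\ge0,\qquad |x|\le\sqrt\mu\,|\tilde D|.\tag{8}$$

Let $q=\mathbb P(dY\ne0)$. If $q=0$, then $x=\tilde D=0$. Otherwise condition on all the pairs $(|d|,|dY|)$ in a block. These determine which terms enter $S$. The nonzero terms are independent signs of mean $\alpha\tilde D/q$, and their expected number is at most $\ell q$.

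Suppose $\tilde D\ge0$, and couple these signs to dominate independent fair signs. Since $\chi$ is odd, nondecreasing and $1$-Lipschitz,

$$0\le x\le\frac{\ell q}{\sqrt\mu}\cdot\frac{\alpha\tilde D}q=\sqrt\mu\,\tilde D.$$

The other case is symmetric, which proves (8).

**Harm.** The conditional expected gain over $u$ is $\Pi(x)D$. If it is negative, then $D$ and $\tilde D$ have opposite signs by (8), so both have magnitude at most $2\zeta$. Lemma 2.1 therefore gives, in all cases,

$$-\Pi(x)D\le16\cdot2^m(2\sqrt\mu\,\zeta)^{m+1}\cdot2\zeta=\frac4{\sqrt\mu}(4\sqrt\mu\,\zeta)^{m+2}.$$

By (7), there is a constant $C_2$, independent of $C_1$, such that

$$
\mathrm{Harm}\le4\sqrt{\frac{2C_1m}n}\left(\frac{C_2n}{C_1\nu}\right)^{m/2+1}
\le\frac1{\sqrt n}\left(\frac n{e\nu}\right)^{m/2}.
$$

The second inequality holds for all $m\ge2$ once $C_1$ is large. Since $m\Lambda/2\ge t(h)$, the right side is at most $e^{-t(h)}/\sqrt n\le h$.

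**Regret.** The conditional loss relative to $w$ is $(1-\Pi(x))D$, where $0\le1-\Pi\le2$ and $|D|\le1$. If $\zeta>1$ or $\tilde D\le2/\sqrt\mu$, this loss is at most $4\zeta+4/\sqrt\mu$.

Otherwise $\mathbb P(d\ne0)\le4\alpha$ and $2/\sqrt\mu<\tilde D\le3$. By Chebyshev's inequality, a block has more than $8\mu$ candidates with $d\ne0$ with probability at most $1/(4\mu)$. The sum of $dY$ over the whole block has mean $\mu\tilde D$ and variance at most $4\mu$. It is thus below $\sqrt\mu$ with probability at most $16/(\mu\tilde D^2)$. Outside these two events, the block sign is $+1$. Hence

$$1-x\le\frac1{2\mu}+\frac{32}{\mu\tilde D^2},$$

and Lemma 2.1 gives

$$(1-\Pi(x))D\le4\zeta+8(1-x)\tilde D\le4\zeta+\frac{140}{\sqrt\mu}.$$

By (7), the additional expected regret is at most $C\sqrt{m/n}\le C\,r(h)$.

**Known cutoffs.** Use the true tails, skip the initial return for $h=0$, and let $m$ be the least even integer with $m\ge\max\{2,\log K\}$. Then $\zeta=0$. The same argument gives zero harm and the stated regret. □

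## A.5. Proofs of the Corollaries

Consider the FiCS weights $w=\mathrm{softmax}(\gamma A)$ on $b_0$ independent labeled candidates. Here $A_k$ is the average label of the top $\lfloor\alpha b_0\rfloor$ candidates of guide $k$. Let $p=2+\log K$, and assume $\alpha b_0\ge p$ and $\gamma\ge\sqrt{\alpha b_0\log K}$.

Condition on the next-highest score of guide $k$. Its top candidates, in random order, are independent draws from a tail whose mass $U$ satisfies (6) with $Q=b_0$. This tail and the true tail are nested, so their feasibility rates differ by at most $|U/\alpha-1|$. Hoeffding's inequality and (6) give $\|A_k-A_k^*\|_{L^p}\le C\sqrt{p/(\alpha b_0)}$.

The softmax maximizes $\langle w,A\rangle$ plus $\gamma^{-1}$ times the entropy of $w$, so $\langle w,A\rangle\ge\max_kA_k-(\log K)/\gamma$. Using $K^{1/p}\le e$, we obtain

$$\mathrm{Reg}\le\frac{\log K}\gamma+2\sup\mathbb E\|A-A^*\|_\infty\le C\sqrt{\frac{\log K}{\alpha b_0}}.\tag{9}$$

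*Proof of Corollary 3.3.* The lower bounds are Theorem 3.1 and (1). For the upper bounds, take $b_0=\lfloor b/3\rfloor$. If $\alpha b_0<p$, then $n\le C\log K$ and the constant rule $u$ suffices. Otherwise combine (9) with Theorem 3.2. □

*Proof of Corollary 3.4.* Take $N=b_0=b$, so that $\Lambda=1$, and let $h$ be the harm of the FiCS weights. Theorem 3.1 and (9) give $r(h)\le C\sqrt{\log K/n}$. When $n$ is a large enough multiple of $\log K$, this bound is below one, and so $t(h)\le C\log K$. Therefore $h\ge K^{-C}n^{-1/2}$. □
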